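# Stationary Equilibria of Average-Reward Robust Markov Games from a Single Fixed Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Roch and Wang that an irreducible or weakly communicating distributionally robust Markov game (DR-MG) with average reward has a stationary Nash equilibrium (NE). We first assign each agent a vector $u$ in the unit cube and multiply its reward by $1-\max u$. The Bellman update then preserves the cube, so Kakutani's theorem applies to the policies and the vectors together, whatever the chain structure. We then show that, at a fixed point, each agent either solves its robust Bellman equation or faces two disjoint closed sets of states. Each of the two structural hypotheses excludes the second case. The proof uses no single-agent solvability theory, no span bound and no discounting. It also shows that the convexity and bias-uniqueness assumptions of the original theorem can be dropped.

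## 1. Introduction

Markov games (Shapley, 1953) describe several agents who steer a common state while collecting separate rewards. When the transition law is known only to lie in an uncertainty set, each agent may judge a joint policy by its worst performance over that set. This leads to distributionally robust Markov games (Kardeş et al., 2011), the multi-agent version of robust Markov decision processes (Iyengar, 2005; Nilim & El Ghaoui, 2005).

Under the average-reward criterion, such a game can fail to have a stationary equilibrium. The main result of Roch & Wang (2026), cited below as [RW], is that one exists in two cases. The first is that of irreducible games [RW, Theorem 4.8]. The second is that of weakly communicating games whose optimal robust Bellman equations have unique solutions up to constants [RW, Theorem 5.5].

Their two proofs are separate, and we know of no other proof of these results. Each solves an agent's Bellman equation against every policy of the opponents, and then studies how the solution moves with that policy. The weakly communicating case also relies on the solvability theory and span estimates of Wang & Si (2025).

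In this paper, we solve the Bellman equations only at the equilibrium, and we find the solutions and the equilibrium in the same step. We make the following contributions.

**A Single Fixed Point:** We introduce a rescaled Bellman operator that maps the unit cube into itself. One application of Kakutani's theorem then gives a dichotomy that is valid in every DR-MG (Theorem 4.7).

**Existence of a Robust Nash Equilibrium:** Both existence theorems follow from the dichotomy in a few lines (Theorems 4.8 and 5.3). The complete proofs are in Appendices B and C. Apart from Kakutani's theorem, the only outside fact they use is that a nonempty closed set of a finite Markov chain contains a recurrent state.

**Weaker Assumptions:** We need neither convex uncertainty sets nor unique biases. In the irreducible case, it is enough that some admissible kernel is irreducible. The equilibrium is the same for all initial distributions.

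## 2. Preliminaries and Problem Formulation

**Markov Games.** The set of agents $\mathcal N=\{1,\dots,N\}$, the state space $\mathcal S$ and the action sets $\mathcal A_i$ are finite, and $\mathcal A=\prod_i\mathcal A_i$. Agent $i$ has reward $r_i:\mathcal S\times\mathcal A\to[0,1]$. Any other reward range reduces to this one by a positive affine change.

The stationary policies of agent $i$ form the set $\Pi_i=\Delta(\mathcal A_i)^{\mathcal S}$. A joint policy $\pi\in\Pi=\prod_i\Pi_i$ plays $a$ at $s$ with probability $\pi(a|s)=\prod_i\pi_i(a_i|s)$. We write
$$
D_i(\pi)=\{(\pi_{-i},\mu_i):\mu_i\in\Pi_i\}
$$
for the joint policies that agent $i$ can reach by deviating alone. Note that $\pi\in D_i(\pi)$.

For a kernel $P=(P_s^a)_{s,a}$ with $P_s^a\in\Delta(\mathcal S)$, put
$$
r_i^\pi(s)=\sum_a\pi(a|s)\,r_i(s,a),\qquad P^\pi(s'|s)=\sum_a\pi(a|s)\,P_s^a(s').
$$
A set $C\subseteq\mathcal S$ is *closed* under $P^\pi$ if $P^\pi(C|s)=1$ for all $s\in C$. Vector inequalities are entrywise, and $\mathbf e=(1,\dots,1)$. The largest and smallest entries of $v$ are $\max v$ and $\min v$, and $\mathrm{sp}(v)=\max v-\min v$.

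**Distributionally Robust Markov Games.** As in [RW], the uncertainty set is a product $\mathcal P=\prod_{s,a}\mathcal P_s^a$ of nonempty compact sets $\mathcal P_s^a\subseteq\Delta(\mathcal S)$. We do not assume that they are convex. For an initial distribution $\rho$, the robust average reward of agent $i$ is
$$
g^\pi_{\mathcal P,i}(\rho)=\inf_{P\in\mathcal P}\ \liminf_{n\to\infty}\ \frac1n\,\mathbb E_{\rho,\pi,P}\Big[\sum_{t=0}^{n-1}r_i(S_t,A_t)\Big].
$$
We call $\pi\in\Pi$ a *stationary robust NE* if
$$
g^\pi_{\mathcal P,i}(\rho)\ge g^\mu_{\mathcal P,i}(\rho)\qquad\text{for all } i\in\mathcal N,\ \mu\in D_i(\pi),\ \rho\in\Delta(\mathcal S).
$$
The definition in [RW] asks for this at only one $\rho$.

**Worst-Case Expectations.** For $v\in\mathbb R^{\mathcal S}$, define
$$
\sigma^\pi(v)(s)=\sum_a\pi(a|s)\min_{p\in\mathcal P_s^a}p^\top v .
$$
Each minimum is 1-Lipschitz in $v$ for the supremum norm, so $\sigma^\pi(v)$ is continuous in $(\pi,v)$. The definition also gives
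$$
(\min v)\,\mathbf e\le\sigma^\pi(v)\le(\max v)\,\mathbf e,\qquad \sigma^\pi(\lambda v)=\lambda\,\sigma^\pi(v)\quad(\lambda\ge0).\tag{1}
$$
Choose a minimizer of $p^\top v$ in each $\mathcal P_s^a$. Since $\mathcal P$ is a product, these choices form a kernel $P_v\in\mathcal P$, which does not depend on the policy. Hence
$$
P_v^\pi\,v=\sigma^\pi(v)\le P^\pi v\qquad\text{for all }\pi\in\Pi,\ P\in\mathcal P.\tag{2}
$$

## 3. Hardness of the Fixed-Point Argument

For discounted games, a fixed point can be sought either among policies alone or among policies and values together. Under average reward, each choice meets an obstacle.

**The bias is not determined by the policies.** A map on policies alone must attach a bias vector to each $\pi_{-i}$, and must do so continuously. This is the purpose of the uniqueness assumption in [RW, Remark 5.2].

Uniqueness fails in very small communicating models. Take one agent, two states and no uncertainty, where staying pays $1$ and switching pays $0$. With $s'$ denoting the other state, the Bellman equation is
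$$
g+h(s)=\max\{1+h(s),\,h(s')\}.
$$
It is solved by $g=1$ and every $h$ with $\mathrm{sp}(h)\le1$.

**The bias has no obvious bound.** Treating the bias as an unknown avoids the first obstacle, but Kakutani's theorem then needs a compact set that contains it. The reward range does not supply one. For example, two states with rewards $0$ and $1$ that swap with probability $\varepsilon$ have bias span $1/(2\varepsilon)$.

The classical remedy is the vanishing-discount method. It would first apply a fixed-point theorem to the discounted game. It would then bound the spans uniformly over discount factors and opponents' policies, and finally pass to a limit. We keep only a fixed-point step, by allowing the bias to be infinite.

## 4. NE of Irreducible DR-MGs

We begin with the simpler structural hypothesis.

**Assumption 4.1.** For every deterministic stationary joint policy $d$, there is a kernel $P\in\mathcal P$ such that $P^d$ is irreducible.

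*Remark 4.2.* Assumption 4.1 of [RW] requires irreducibility for all $P\in\mathcal P$, so it implies ours. Ours also holds whenever each $\mathcal P_s^a$ contains a distribution of full support. It therefore covers total-variation balls of positive radius around an arbitrary nominal kernel. For one agent, the corresponding observation is due to Wang & Si (2025, Corollary 7.1 and Remark 5).

### 4.1. A Rescaled Robust Bellman Operator

This subsection makes no structural assumption. We first name the two possible outcomes of the construction.

**Definition 4.3 (Bellman certificate).** A *certificate* for agent $i$ at $\pi$ is a pair $(g,h)\in\mathbb R\times\mathbb R^{\mathcal S}$ such that
$$
h+g\,\mathbf e\;=\;r_i^\pi+\sigma^\pi(h)\;\ge\;r_i^\mu+\sigma^\mu(h)\qquad\text{for all }\mu\in D_i(\pi).\tag{3}
$$

In other words, $(g,h)$ solves the optimal robust Bellman equation against $\pi_{-i}$, and $\pi_i$ is greedy for it. The standard telescoping argument shows that $\pi_i$ is then a best response (Appendix B.1).

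**Lemma 4.4.** *If $(g,h)$ is a certificate for agent $i$ at $\pi$, then $g^\pi_{\mathcal P,i}(\rho)=g\ge g^\mu_{\mathcal P,i}(\rho)$ for all $\mu\in D_i(\pi)$ and all $\rho$.*

The name of the second outcome is borrowed from Akian et al. (2020).

**Definition 4.5 (Disjoint dominions).** Agent $i$ has *disjoint dominions* at $\pi$ if there are disjoint nonempty sets $H,L\subseteq\mathcal S$ and a kernel $Q\in\mathcal P$ such that:

1. $H$ is closed under $P^\pi$ for every $P\in\mathcal P$;
2. $L$ is closed under $Q^\mu$ for every $\mu\in D_i(\pi)$.

Thus the environment cannot push the play out of $H$, while it can hold the play in $L$ whatever agent $i$ does.

**Definition 4.6 (Rescaled operator).** For $u\in U=[0,1]^{\mathcal S}$, let
$$
B_i^\pi(u)=(1-\max u)\,r_i^\pi+\sigma^\pi(u).\tag{4}
$$

By (1), every entry of $B_i^\pi(u)$ lies between $0$ and $(1-\max u)+\max u=1$. Therefore
$$
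B_i^\pi(U)\subseteq U.\tag{5}
$$

The operator comes from substituting $u=h/(1+\max h)$ for a nonnegative bias $h$. Points with $\max u<1$ stand for finite biases, and points with $\max u=1$ stand for biases at infinity. These two kinds of points give the two cases of the next result, proved in Appendix B.2.

**Theorem 4.7 (Dichotomy).** *Every DR-MG has a joint policy $\pi\in\Pi$ at which each agent has a certificate or has disjoint dominions.*

### 4.2. Existence of a Nash Equilibrium

It remains to exclude disjoint dominions. An irreducible chain has no proper nonempty closed set, so Assumption 4.1 already rules out the set $H$ (Appendix B.3).

**Theorem 4.8 (NE of irreducible DR-MGs).** *Every DR-MG that satisfies Assumption 4.1 has a stationary robust NE.*

By Remark 4.2, this contains [RW, Theorem 4.8].

## 5. NE of Weakly Communicating DR-MGs

We now allow transient states, as well as policies with several recurrent classes.

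**Assumption 5.1.** For every $i\in\mathcal N$, $\pi\in\Pi$ and $P\in\mathcal P$, there is a partition $\mathcal S=\mathcal S_0\cup\mathcal S_1$, which may depend on all three and may have $\mathcal S_0=\emptyset$, such that:

1. each state in $\mathcal S_0$ is transient under $P^\mu$ for every $\mu\in D_i(\pi)$;
2. for any distinct $s,s'\in\mathcal S_1$, there is $\mu\in D_i(\pi)$ such that $s'$ is accessible from $s$ under $P^\mu$.

*Remark 5.2.* Assumption 5.1 of [RW] implies ours. It additionally requires that $\mathcal P$ is convex, that the states of $\mathcal S_0$ are transient under all stationary joint policies, and that every induced optimal Bellman equation has a unique solution up to constants.

Under weak communication, an agent can travel between any two recurrent states. It therefore cannot be held in $L$ while $H$ contains a recurrent state. Together with Theorem 4.7, this gives the main result, proved in Appendix C.

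**Theorem 5.3 (NE of weakly communicating DR-MGs).** *Every DR-MG that satisfies Assumption 5.1 has a stationary robust NE.*

By Remark 5.2, this contains [RW, Theorem 5.5]. The first example of Section 3 shows that our hypothesis is strictly weaker.

## 6. Conclusion

We derived both existence theorems of Roch and Wang from one fixed point. The factor $1-\max u$ provides compactness without an estimate. Keeping the bias among the unknowns removes any need for it to be unique or to vary continuously with the policies. The chain structure enters only at the end, through a statement about closed sets at a single policy.

**Limitations and Future Works.** The proof is not constructive, and it does not address the algorithms or the discounted approximation results of [RW]. It would be interesting to learn whether the operator (4), whose values are always bounded, is useful for computation. When an agent has disjoint dominions the dichotomy need not yield an equilibrium, and some structural hypothesis is unavoidable [RW, Lemma 3.1].

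## References

- Akian, M., Gaubert, S., and Hochart, A. Ergodicity conditions for zero-sum games. *Discrete Contin. Dyn. Syst.* 35, 2015. arXiv:1405.4658.
- Akian, M., Gaubert, S., and Hochart, A. A game theory approach to the existence and uniqueness of nonlinear Perron–Frobenius eigenvectors. *Discrete Contin. Dyn. Syst.* 40, 2020. arXiv:1812.09871.
- Federgruen, A. On N-person stochastic games with denumerable state space. *Adv. Appl. Probab.* 10, 1978.
- Federgruen, A. and Schweitzer, P. J. A fixed point approach to undiscounted Markov renewal programs. *SIAM J. Algebraic Discrete Methods* 5, 1984.
- Fink, A. M. Equilibrium in a stochastic n-person game. *J. Sci. Hiroshima Univ. Ser. A-I* 28, 1964.
- Gaubert, S. and Gunawardena, J. The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. Amer. Math. Soc.* 356, 2004.
- Iyengar, G. Robust dynamic programming. *Math. Oper. Res.* 30, 2005.
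- Kakutani, S. A generalization of Brouwer's fixed point theorem. *Duke Math. J.* 8, 1941.
- Kardeş, E., Ordóñez, F., and Hall, R. W. Discounted robust stochastic games and an application to queueing control. *Oper. Res.* 59, 2011.
- Lu, C., Chen, Z., and Si, N. Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727, 2026.
- Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53, 2005.
- [RW] Roch, Z. and Wang, Y. Distributionally robust Markov games with average reward. *ICML*, 2026. arXiv:2508.03136.
- Rogers, P. D. *Nonzero-sum stochastic games.* Report ORC 69-8, University of California, Berkeley, 1969.
- Schaefer, H. Über die Methode der a priori-Schranken. *Math. Ann.* 129, 1955.
- Schweitzer, P. J. A Brouwer fixed-point mapping approach to communicating Markov decision processes. *J. Math. Anal. Appl.* 123, 1987.
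- Shapley, L. S. Stochastic games. *Proc. Natl. Acad. Sci. USA* 39, 1953.
- Sobel, M. J. Noncooperative stochastic games. *Ann. Math. Statist.* 42, 1971.
- Takahashi, M. Equilibrium points of stochastic non-cooperative n-person games. *J. Sci. Hiroshima Univ. Ser. A-I* 28, 1964.
- Wang, S. and Si, N. Bellman optimality of average-reward robust Markov decision processes with a constant gain. arXiv:2509.14203, 2025.
- Wang, Y. and Atia, G. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792, 2026.
- White, D. J. Dynamic programming, Markov chains, and the method of successive approximations. *J. Math. Anal. Appl.* 6, 1963.

## Appendix A. Related Works

The works below are cited for credit. Our proofs do not invoke their results.

**Non-robust Markov Games.** Fixed-point proofs for discounted general-sum games go back to Fink (1964) and Takahashi (1964). Treating policies and values as joint unknowns is a familiar device in that setting. Stationary average-reward equilibria under recurrence conditions were obtained by Rogers (1969), Sobel (1971) and Federgruen (1978).

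**Distributionally Robust MDPs and Markov Games.** The closest work is [RW], to which the model and the two existence theorems are due. Its weakly communicating proof already uses Bellman-greedy policies in place of full best-response sets, and we do the same. For one agent, Wang & Si (2025) prove solvability of the Bellman equation through discounted span bounds. Lemma 4.4 is a form of their verification results (Theorems 1 and 3). Lu et al. (2026) treat specific uncertainty sets, and Wang & Atia (2026) treat multichain models.

**Fixed Points of Undiscounted Bellman Operators.** Federgruen & Schweitzer (1984) and Schweitzer (1987) apply Brouwer's theorem to single-agent average-reward equations. Subtracting a constant after each update comes from relative value iteration (White, 1963).

Gaubert & Gunawardena (2004) show that a single Bellman-type equation is solvable if its reward-free operator has only constant fixed points. The passage from a nonconstant fixed point to its sets of maximizers and minimizers, which we use in Step 3 below, appears in Akian et al. (2015, Lemma 4.1). The alternative between a solution and an obstruction at infinity is in the spirit of Schaefer (1955).

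Our addition is the rescaling (4), which places the solutions and the obstructions of all agents in one compact fixed-point problem. We have not seen it elsewhere.

## Appendix B. Irreducible DR-MGs

### B.1. Proof of Lemma 4.4

Let the agents follow $\pi$ under any $P\in\mathcal P$. By (2) and (3), we have $r_i^\pi+P^\pi h\ge h+g\mathbf e$. Hence, for every $t$,
$$
\mathbb E\big[r_i(S_t,A_t)+h(S_{t+1})\big]\ge g+\mathbb E\big[h(S_t)\big].\tag{6}
$$
Summing over $t<n$ shows that the expected $n$-step reward is at least $ng-\mathrm{sp}(h)$. Since $P$ is arbitrary, $g^\pi_{\mathcal P,i}(\rho)\ge g$.

Now let the agents follow $\mu\in D_i(\pi)$ under the kernel $P_h$. By (2) and (3), we have $r_i^\mu+P_h^\mu h\le h+g\mathbf e$, so (6) is reversed. The expected $n$-step reward is then at most $ng+\mathrm{sp}(h)$, and hence $g^\mu_{\mathcal P,i}(\rho)\le g$. Taking $\mu=\pi$ gives $g^\pi_{\mathcal P,i}(\rho)=g$. ∎

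*Remark B.1.* Under $P_h$, the reversed form of (6) holds conditionally on the history up to $S_t$, whichever mixed action agent $i$ uses at time $t$. So history-dependent deviations are not profitable either.

### B.2. Proof of Theorem 4.7

**Lemma B.2 (Kakutani, 1941).** *Let $X\subseteq\mathbb R^m$ be nonempty, compact and convex. Suppose that $G$ assigns a nonempty convex set $G(x)\subseteq X$ to each $x\in X$, and that $\{(x,y):y\in G(x)\}$ is closed. Then $x\in G(x)$ for some $x\in X$.*

*Proof of Theorem 4.7.*

**Step 1: The fixed point.** Let $X=\Pi\times U^N$. For $(\pi,u)\in X$, let $G(\pi,u)$ consist of all $(\pi',u')\in X$ such that, for every agent $i$,
$$
B_i^{(\pi_{-i},\pi_i')}(u_i)\ge B_i^\mu(u_i)\quad\text{for all }\mu\in D_i(\pi),\tag{7}
$$
$$
u_i'=B_i^\pi(u_i)-\big(\min B_i^\pi(u_i)\big)\mathbf e.\tag{8}
$$
The entry of $B_i^{(\pi_{-i},\pi_i')}(u_i)$ at $s$ depends on $\pi_i'$ only through $\pi_i'(\cdot|s)$, and does so linearly. Thus (7) asks each $\pi_i'(\cdot|s)$ to maximize a linear function over a simplex, and its solutions form a nonempty convex set. Equation (8) specifies a single vector, which lies in $U$ by (5). The graph of $G$ is closed, because (7) and (8) are weak inequalities and equalities between continuous functions.

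By Lemma B.2, $G$ has a fixed point $(\pi,u)$. Fix an agent $i$, and put
$$
c=\min B_i^\pi(u_i)\ge0,\qquad \lambda=1-\max u_i\ge0 .
$$
Then (8) gives $\min u_i=0$, and (7) and (8) together give
$$
u_i+c\,\mathbf e\;=\;\lambda\,r_i^\pi+\sigma^\pi(u_i)\;\ge\;\lambda\,r_i^\mu+\sigma^\mu(u_i)\qquad\text{for all }\mu\in D_i(\pi).\tag{9}
$$

**Step 2: The case $\lambda>0$.** Divide (9) by $\lambda$ and use the homogeneity in (1). The result is (3) with $g=c/\lambda$ and $h=u_i/\lambda$. So agent $i$ has a certificate.

**Step 3: The case $\lambda=0$.** Now $\max u_i=1$ and $\min u_i=0$, so the sets
$$
H=\{s:u_i(s)=1\},\qquad L=\{s:u_i(s)=0\}
$$
are nonempty and disjoint. At a state of $H$, (9) and (5) give $1+c\le1$. Hence $c=0$. With $Q=P_{u_i}$, relations (9) and (2) yield
$$
Q^\mu u_i\;\le\;u_i\;\le\;P^\pi u_i\qquad\text{for all }\mu\in D_i(\pi),\ P\in\mathcal P .
$$
An average of numbers in $[0,1]$ can equal $1$ only if all its weight is on the value $1$, and likewise for $0$. The right inequality therefore shows that $H$ is closed under every $P^\pi$. The left inequality shows that $L$ is closed under every $Q^\mu$. So agent $i$ has disjoint dominions. ∎

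### B.3. Proof of Theorem 4.8

Take $\pi$ from Theorem 4.7, and suppose that some agent has disjoint dominions $H,L$ at $\pi$. At each state $s$, choose a joint action $d(s)$ with $\pi(d(s)|s)>0$. Every transition that is possible under $P^d$ is possible under $P^\pi$. So the proper nonempty set $H$ is closed under $P^d$ for every $P\in\mathcal P$, which contradicts Assumption 4.1.

Hence every agent has a certificate at $\pi$. By Lemma 4.4, $\pi$ is a stationary robust NE. ∎

## Appendix C. Weakly Communicating DR-MGs

*Proof of Theorem 5.3.* Take $\pi$ from Theorem 4.7, and suppose that agent $i$ has disjoint dominions $H,L$ at $\pi$, with kernel $Q$. Both sets are nonempty and closed under $Q^\pi$. They therefore contain states $s_H\in H$ and $s_L\in L$ that are recurrent under $Q^\pi$.

Apply Assumption 5.1 to $(i,\pi,Q)$. By part 1 with $\mu=\pi$, both states lie in $\mathcal S_1$. By part 2, $s_H$ is accessible from $s_L$ under $Q^\mu$ for some $\mu\in D_i(\pi)$. This is impossible, since $L$ is closed under $Q^\mu$ and $s_H\notin L$.

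Hence every agent has a certificate at $\pi$. By Lemma 4.4, $\pi$ is a stationary robust NE. ∎
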